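# Increasing Returns to Supply in Deterministic Distributionally Robust Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $k$ identical units and faces $n$ unit-demand bidders. She knows the means of their values and a common upper bound, but not the correlation. She maximizes worst-case expected revenue over deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms. With one unit, a linear score auction is known to be optimal. We ask what changes with a second unit.

Linear score auctions remain optimal among non-bossy mechanisms, but other mechanisms can do much better. With equal means, no mechanism guarantees more than the best uniform-price auction would with $(2k-1)n$ bidders. For fixed $k$ and large $n$, an explicit mechanism guarantees as much as that auction does with $(2k-1)n-O(\sqrt n)$ bidders, whatever the mean. In large symmetric markets, two units therefore guarantee more than twice as much as one. With unequal means and fixed $k\ge2$, the largest possible ratio of the optimal guarantee to that of the best linear score auction is $(1+o(1))\ln n/(2\ln\frac{k}{k-1})$.

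## 1 Introduction

A seller who cannot write down a distribution of values may still know their means and an upper bound. She can then judge a mechanism by its *guarantee*, the lowest expected revenue consistent with this knowledge. Suzdaltsev (2020) showed that, for a single object, the best deterministic dominant-strategy mechanism is a *linear score auction*: each bid is converted into a score by a bidder-specific affine function, and the highest positive score wins.

This auction has an evident counterpart for $k$ units, which serves the $k$ highest positive scores. In the theory of Myerson (1981) the same scores are optimal for every supply, so one might expect the result to carry over. In this paper we ask whether it does, and how much the seller gives up by assuming so. As in the single-object problem, we consider only deterministic, dominant-strategy incentive compatible, ex post individually rational mechanisms.

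The result does carry over among *non-bossy* mechanisms, in which a bidder cannot affect who else wins without changing whether she wins herself. Without this restriction it fails, and our main theorem measures the failure. Suppose the means are equal, $k\geq 2$ is fixed and $n$ is large. Then replacing the best score auction with the best deterministic mechanism is worth as much as multiplying the number of bidders by $2k-1$, up to a lower-order term. This holds uniformly in the mean.

Two consequences follow for such markets. First, there are increasing returns to supply: $k$ units guarantee more than $k$ times what one unit does. Second, the seller must treat identical bidders differently. Our mechanism sorts them into tiers of geometrically decreasing size. With unequal means the gain is not bounded by any function of $k$. A second unit can multiply the guarantee by $(\frac12+o(1))\log_2 n$, and by no more.

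A small example shows where the gain comes from. There are two units and two bidders, with values in $[0,1]$ and means $0.3$. The best posted prices guarantee $2(1-\sqrt{0.7})^2\approx0.053$. Consider instead the following offers, each accepted by a bidder whose value is at least the price.

- Bidder 2 is offered $0.2$ if $v_1\le0.3$, and $0.1$ otherwise.
- Bidder 1 is offered $0.2$ if $v_2<0.1$, $0.1$ if $0.1\le v_2\le0.3$, and $0.3$ otherwise.

Revenue is $0.4$ if both values exceed $0.3$, and at least $0.2$ if exactly one does. If neither does, either revenue is at least $0.1$ or $v_1+v_2<0.3$. So revenue is always at least $0.2(v_1+v_2-0.3)$, and the guarantee is at least $0.06$. A low price to bidder 1 is normally dangerous, because Nature can raise her value without raising her payment. Here such a move triggers a second sale, which makes up the shortfall. With one unit this defense is unavailable.

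The proof works with affine lower bounds on revenue, as in the example. To limit the seller, we give Nature a one-parameter family of value profiles and average over it. The number $2k-1$ comes from the mean of a uniform distribution. To approach this limit, we build a score auction that changes its other winners when some bid stands out from the rest.

### 1.1 Relation to literature

The closest paper is Suzdaltsev (2020). We take from it the model, the dual formulation, the removal of negative multipliers and the form of the scores. Carrasco et al. (2018) solve the one-buyer problem. Koçyiğit et al. (2020) find the best reserve price in a symmetric second-price auction and show that randomization does better. Che (2019), He and Li (2022) and Bachrach et al. (2026) study random reserve prices under various kinds of partial knowledge. All of these concern one unit.

For several units, Anunrojwong (2026) finds optimal randomized mechanisms under regret and ratio criteria when values are iid with known support. He also shows that, among mechanisms serving only the highest bidders, prices that depend on rivals' bids can beat a common random reserve when $1<k<n$. Tang and Wang (2026) consider a seller who knows the distribution of one order statistic. Neither paper treats known means with arbitrary correlation. We know of no earlier bounds on the optimal deterministic guarantee for $k\geq 2$ in that setting.

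The idea that rivals' bids can substitute for random coins is due to Aggarwal et al. (2011), who relate it to hat-guessing puzzles; see also Ben-Zwi and Newman (2011). Our Lemma 4 is in that spirit. Those papers compete with a benchmark up to an additive loss, and do not characterize maxmin values.

Measuring a mechanism in additional bidders goes back to Bulow and Klemperer (1996); Babaioff, Feng and Luo (2026) give recent multi-unit results for independent values. Non-bossiness was introduced by Satterthwaite and Sonnenschein (1981). We use the version of Mishra and Quadir (2014), which concerns allocations only, rather than the one of Paes Leme, Schneider and Zhang (2023), which also concerns payments.

### 1.2 Organization of the paper

Section 2 sets up the model and states the results. Section 3 passes to the dual problem, and section 4 proves the main theorem. Section 5 describes the resulting parameters and comparative statics. Section 6 treats unequal means and markets with few bidders. Section 7 concludes. Two proofs are deferred to the Appendix.

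## 2 Model

**Notation.** We write $\lambda v$ for an inner product and $x^+$ for $\max\{x,0\}$. Ties are broken in favor of the lower index. Constants in $O(\cdot)$ may depend on $k$.

There are $k$ units, worthless to the seller, and $n\ge2$ bidders who each want one. Bidder $i$ knows her value $v_i\in[0,1]$. The seller knows only that $\mathbb Ev_i=m_i\in(0,1)$ for each $i$.

A *mechanism* $M$ is a Borel rule that assigns to each bid profile $v$ a set $X(v)$ of at most $k$ winners and is *monotone*: a winner who raises her bid still wins. Losers pay nothing. A winner $i$ pays
$$p_i(v_{-i})=\inf\{b:i\in X(b,v_{-i})\}.$$
Such mechanisms are dominant-strategy incentive compatible and ex post individually rational. Conversely, every deterministic mechanism with these two properties has a monotone allocation rule and collects at most these payments (Myerson, 1981).

Let $T(v)$ be total revenue. The guarantee $\underline R(M,m)$ is the infimum of $\mathbb ET(v)$ over all distributions on $[0,1]^n$ with mean $m$. Our object of study is
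$$D_k(m):=\sup_M\underline R(M,m).$$

**Definition 1.** For $r\in[0,1)^n$, the *linear score auction* $LSA(r)$ gives bidder $i$ the score $(v_i-r_i)/(1-r_i)$. It serves the $k$ highest positive scores, or all positive scores if there are fewer than $k$.

For $k=1$ this is Suzdaltsev's corner-hitting auction. For equal $r_i$ it is the uniform-price auction with a reserve.

**Definition 2.** A mechanism is *non-bossy* if any change in one bidder's bid that does not change whether she wins leaves $X$ unchanged.

Every auction that ranks bidders by increasing functions of their own bids, linear or not, is non-bossy. Let $S_k(m)$ be the best guarantee among non-bossy mechanisms.

**Proposition 1.** *For all $n$, $k$ and $m$,*
$$S_k(m)=\max\Big\{\sum_i\frac{r_i(m_i-r_i)}{1-r_i}:\ 0\le r_i\le m_i,\ \sum_ir_i\le k\Big\},\tag{1}$$
*and $LSA(r)$ attains this value at a maximizing $r$. Moreover, $D_1(m)=S_1(m)$.*

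The last claim is Suzdaltsev's theorem.

When there are $n$ bidders with a common mean $\mu$, write $D_k(n,\mu)$ for $D_k$ and $U_k(n,\mu)$ for $S_k$. Each term in (1) is concave in $r_i$ and peaks at $r^*=1-\sqrt{1-\mu}$, where it equals $r^{*2}$. With $N$ bidders, the best non-bossy mechanism is therefore the uniform-price auction with reserve $\min\{r^*,k/N\}$, and
$$U_k(N,\mu)=\begin{cases}Nr^{*2},&Nr^*\le k,\\[2pt] k\mu-\dfrac{k^2(1-\mu)}{N-k},&Nr^*>k.\end{cases}\tag{2}$$
This is strictly increasing in $N$.

**Theorem 1.** *For all $n$, $k$ and $\mu\in(0,1)$,*
$$D_k(n,\mu)\le U_k\big((2k-1)n,\mu\big).$$
*For every $k\ge2$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\mu\in(0,1)$,*
$$D_k(n,\mu)\ge U_k\big(\lfloor(2k-1)n-C\sqrt n\rfloor,\mu\big).$$

**Theorem 2.** *Fix $k\ge2$. As $n\to\infty$, both $\sup_mD_k(m)/S_k(m)$ and $\sup_mD_k(m)/D_1(m)$, taken over $m\in(0,1)^n$, equal*
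$$\frac{\ln n}{2\ln\frac{k}{k-1}}+O(\ln\ln n).$$

## 3 Preparations for the proof: duality

Say that $M$ *attains* the pair $(\lambda,c)\in\mathbb R^n_+\times\mathbb R$ if
$$T(v)\ge\lambda v-c\quad\text{for all }v\in[0,1]^n.\tag{3}$$
Write $\Lambda=\sum_i\lambda_i$ and $\bar\lambda=\max_i\lambda_i$. The profiles of all zeros and all ones show that an attainable pair has $c\ge0$ and $c\ge\Lambda-k$.

**Lemma 1.** *$D_k(m)$ is the supremum of $\lambda m-c$ over attainable pairs. $S_k(m)$ is the supremum over pairs attained by non-bossy mechanisms.*

*Proof.* Taking expectations in (3) gives $\underline R(M,m)\ge\lambda m-c$.

Conversely, the function $x\mapsto\underline R(M,x)$ is finite and convex on $[0,1]^n$ and lies below $T$. A subgradient at the interior point $m$ gives $\lambda\in\mathbb R^n$ and $c$ that satisfy (3) with $\lambda m-c=\underline R(M,m)$. If some $\lambda_i$ are negative, exclude those bidders and run $M$ as if they had bid zero. The new mechanism attains $(\lambda^+,c)$, it is non-bossy if $M$ is, and $\lambda^+m\ge\lambda m$. ∎

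Define $\Psi(\lambda):=\sum_i\lambda_i^2/(1+\lambda_i)$.

**Lemma 2.** *A pair is attained by a non-bossy mechanism if and only if $c\ge\max\{\Psi(\lambda),\Lambda-k\}$. It is then attained by $LSA(r)$ with $r_i=\lambda_i/(1+\lambda_i)$.*

*Proof.* Note that $\lambda r=\Psi$, $\lambda_i(1-r_i)=r_i$ and $\Psi+\sum_ir_i=\Lambda$.

Suppose a non-bossy mechanism attains the pair, and let $B=X(r)$. Starting from $r$, raising the bids of any members of $B$ to 1 leaves the set of winners unchanged. Let $v$ be the profile at which all of them have been raised. Each $i\in B$ would still win there with the bid $r_i$, so $T(v)\le\sum_Br_i$. Since $\lambda v=\Psi+\sum_Br_i$, we get $c\ge\Psi$.

Now run $LSA(r)$ at any $v$, with scores $s_i\le1$ and winners $B$. Let $t\in[0,1]$ be the positive part of the $(k+1)$st highest score, with $t=0$ if $n\le k$. Winner $i$ pays $r_i+(1-r_i)t$, and $t|B|=tk$. Also,
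$$\lambda v=\Psi+\sum_ir_is_i\le\Psi+\sum_{i\in B}r_i+t\sum_{i\notin B}r_i .$$
Hence $\lambda v-T(v)\le\Psi+t(\sum_ir_i-k)=(1-t)\Psi+t(\Lambda-k)\le c$. ∎

Formula (1) follows quickly from these lemmas (see the Appendix). With $N$ identical bidders, equal multipliers are optimal, so
$$U_k(N,\mu)=\max_{\Lambda\ge0}\Big[\Lambda\mu-\max\Big\{\frac{\Lambda^2}{N+\Lambda},\ \Lambda-k\Big\}\Big].\tag{4}$$
The maximum is reached at $\Lambda=Nr/(1-r)$, where $r=\min\{r^*,k/N\}$.

## 4 Proof of theorem 1

We look for the function that replaces $\Psi$ when bossy mechanisms are allowed. For $a>0$ define
$$\xi_i(a):=\min\Big\{a,\ \frac{(\lambda_i-(k-1)a)^+}{1+\lambda_i}\Big\},\qquad\Phi(\lambda):=\sup_{a>0}\sum_i\lambda_i\xi_i(a).$$
For $k=1$ we have $\Phi=\Psi$. Steps 1 and 2 prove the upper bound. Steps 3 and 4 show that $\Phi$ can be nearly attained, and Step 5 chooses the multipliers.

**Step 1. Nature's profiles.**

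**Proposition 2.** *Every attainable pair satisfies $c\ge\max\{\Phi(\lambda),\Lambda-k\}$.*

*Proof.* Suppose that $\lambda\xi>c$, where $\xi=\xi(a)$ for some $a$. By (3), $T(\xi)>0$, so some winner $i$ at $\xi$ has $\xi_i>0$. Raise her bid to 1 and call the new profile $v$. She pays at most $\xi_i$, and each of the at most $k-1$ other winners pays at most $a$. As $\xi_i>0$, its definition gives
$$T(v)\le\xi_i+(k-1)a\le\lambda_i(1-\xi_i)<\lambda_i(1-\xi_i)+\lambda\xi-c=\lambda v-c.$$
This contradicts (3). ∎

**Step 2. Averaging over the profiles.**

**Lemma 3.** *For every $\lambda\in\mathbb R^n_+$, $\ \Phi(\lambda)\ge\dfrac{\Lambda^2}{(2k-1)n+\Lambda}$.*

*Proof.* Assume $\Lambda>0$. For $\lambda_i>0$, the function
$$y\mapsto y\,\xi_i(1/y)=\min\Big\{1,\frac{(\lambda_iy-(k-1))^+}{1+\lambda_i}\Big\}$$
is the distribution function of the uniform law on $[(k-1)/\lambda_i,\ 1+k/\lambda_i]$. This law has mean $(2k-1+\lambda_i)/(2\lambda_i)$.

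Mix these laws with weights $\lambda_i/\Lambda$. The mixture has mean at most $((2k-1)n+\Lambda)/(2\Lambda)$. By the definition of $\Phi$, its distribution function is at most $\Phi y/\Lambda$. So its mean is at least
$$\int_0^{\Lambda/\Phi}\Big(1-\frac{\Phi y}{\Lambda}\Big)dy=\frac{\Lambda}{2\Phi}.$$
Comparing the two bounds proves the lemma. ∎

Lemma 1, Proposition 2, Lemma 3 and (4) together give the upper bound in Theorem 1.

**Step 3. The mechanism.**

In this step and the next, assume $k\ge2$, $n\ge2k$ and $0<\bar\lambda\le1/(2k)$. Put $\delta:=(2k-1)\bar\lambda<1$. Given bids $v$, define:

- the set $A$ of *finalists*, who are the $2k-1$ highest bidders;
- the $2k$th highest bid $a$, and the cutoff $\theta:=a+\delta(1-a)$;
- the set $H:=\{i:v_i>\theta\}\subseteq A$ of *high* bidders.

Call $v$ *flat* if $H$ is empty, and *peaked* otherwise.

Seat the finalists clockwise around a circle in order of index. For a nonempty $H\subseteq A$, define a set $W(H)$ of $k$ finalists as follows. If $|H|\ge k$, take the $k$ members of $H$ with the lowest indices. Otherwise take $H$, and add the first $k-|H|$ other finalists met when going clockwise from the lowest-indexed member of $H$.

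**Definition 3.** The *finalist auction* with multipliers $\lambda$ serves $W(H)$ at a peaked profile. At a flat profile it computes the scores
$$\sigma_i(v):=\min\Big\{v_i,\ \frac{v_i+(k-1)a-\lambda_i(1-v_i)}{k}\Big\}$$
and serves the $k$ highest positive scores, or all positive scores if there are fewer than $k$.

The second term of the score records what the seller could collect if Nature raised $v_i$ to 1, net of the resulting increase in $\lambda v$. She could collect $v_i$ from bidder $i$ and $a$ from each of $k-1$ finalists. The circle ensures that when several bidders are high, one of them has to pay a high price.

**Lemma 4.** *If $|H|\ge2$, there is $j\in H\cap W(H)$ with $j\notin W(H\setminus\{j\})$.*

*Proof.* If $|H|>k$, any $j\in W(H)$ will do. Otherwise $H\subseteq W(H)$. Let $i<j$ be the two lowest indices in $H$. If $j\in W(H\setminus\{j\})$, that set contains the whole clockwise arc from $i$ to $j$, so the arc has at most $k$ seats. If $i\in W(H\setminus\{i\})$, the clockwise arc from $j$ to $i$ likewise has at most $k$ seats. These cannot both hold, because the two arcs, with their endpoints, have $2k+1$ seats in total. ∎

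**Lemma 5.** *The finalist auction is monotone. If a winner at a peaked profile raises her bid, the profile stays peaked and $A$, $a$ and $\theta$ do not change.*

*Proof.* Let a winner $i$ raise her bid by $d>0$.

If the profile is peaked, she is a finalist, so $A$, $a$ and $\theta$ do not change. Either $H$ is also unchanged, or she joins it. In the second case she was a winner outside $H$, so $|H|<k$, and every member of $H\cup\{i\}$ is served.

If the profile is flat, $a$ rises by some $e\in[0,d]$. The cutoff does not fall, so no other bidder becomes high. If $i$ becomes high, she wins. Otherwise the profile stays flat. Every other score rises by at most $(k-1)e/k$. Hers rises by at least $\min\{d,(d+(k-1)e)/k\}$, which is strictly more. So she still wins. ∎

**Step 4. Its revenue.**

**Proposition 3.** *The finalist auction attains $(\lambda,c)$ with*
$$c=\max\{\Phi(\lambda)+6k^2\bar\lambda^2,\ \Lambda-k\}.$$

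Write $L(v):=\lambda v-c$. We will use that, for every $t\in[0,1]$,
$$c\ge t(\Lambda-k)+(1-t)(\Phi+6k^2\bar\lambda^2).\tag{5}$$

**Lemma 6.** *Let $v$ be flat, and let $\ell\in[0,1]$ be the positive part of the $k$th highest score. Then:*

1. *$1-v_j\ge(1-2k\bar\lambda)(1-\ell)$ for all $j$;*
2. *$L(v)\le k\ell-4k\bar\lambda^2(1-\ell)$.*

*Proof.* Each finalist has a score of at least $a-\bar\lambda(1-a)/k$. Hence $1-\ell\le(1+\bar\lambda/k)(1-a)$. As the profile is flat, $1-v_j\ge(1-\delta)(1-a)$ for all $j$. Part 1 follows, since
$$\frac{1-\delta}{1+\bar\lambda/k}\ge1-\delta-\frac{\bar\lambda}{k}\ge1-2k\bar\lambda.$$

If $\ell=1$, part 2 follows from $c\ge\Lambda-k$. Otherwise write $v_j=\ell+(1-\ell)w_j$ and $a=\ell+(1-\ell)\alpha$. At most $3k-2$ bidders are finalists or have a score above $\ell$. By part 1, each of them has $w_j\le2k\bar\lambda$.

Consider any other bidder $j$ with $w_j>0$. She is not a finalist, so $w_j\le\alpha$. Since $\sigma_j\le\ell<v_j$, the second term of her score is at most $\ell$. This says that $w_j+(k-1)\alpha\le\lambda_j(1-w_j)$. The two inequalities give $w_j\le\xi_j(\alpha)$.

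Summing over all bidders, $\lambda w\le\Phi+(6k^2-4k)\bar\lambda^2$. Since $L(v)=\Lambda\ell+(1-\ell)\lambda w-c$, part 2 follows from (5) with $t=\ell$. ∎

*Proof of Proposition 3.* We show that $T(v)\ge L(v)$. Whenever a winner $i$ lowers her bid to some $b\le v_i$ with which she still wins, we write $v'=(b,v_{-i})$ and mark the quantities at $v'$ with primes.

**Case 1. The profile is flat.** If there are fewer than $k$ winners, then $\ell=0$ and $L(v)\le0$ by Lemma 6. So suppose there are $k$ winners. Take one of them, $i$, and a winning bid $b\le v_i$. By Lemma 5, $v'$ is flat, and so $b\ge\sigma_i(v')\ge\ell'$.

Some bidder $j\ne i$ has $v_j\ge a$. Part 1 of Lemma 6, applied to her at $v'$, gives $1-a\ge(1-2k\bar\lambda)(1-\ell')$. Therefore
$$1-v_i\ge(1-\delta)(1-a)\ge(1-4k\bar\lambda)(1-\ell').$$
It follows that $v_i-b\le v_i-\ell'\le4k\bar\lambda(1-\ell')$. By part 2 of Lemma 6 at $v'$,
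$$L(v)\le L(v')+4k\bar\lambda^2(1-\ell')\le k\ell'\le kb.$$
So each of the $k$ winners pays at least $L(v)/k$.

Two facts serve for both remaining cases, in which $v$ is peaked. First, only finalists bid more than $a$, and (5) gives $c\ge a(\Lambda-k)$. Thus
$$L(v)\le\Lambda a+(2k-1)\bar\lambda(1-a)-c\le(k-1)a+\theta.\tag{6}$$
Second, a winner $j$ pays at least $a$ if some other bidder is high. Indeed, with a bid below $a$ she is not a finalist. The cutoff does not rise, so the profile stays peaked and she loses.

**Case 2. $|H|\ge2$.** All $k$ winners pay at least $a$. Take $j$ as in Lemma 4, and let her bid $\theta$. At a peaked profile $a<1$, so $\theta>a$, and this bid leaves $A$ and $a$ unchanged. The high set becomes $H\setminus\{j\}$, and she loses. She therefore pays at least $\theta$, and (6) gives $T(v)\ge L(v)$.

**Case 3. $H=\{i\}$.** The other $k-1$ winners pay at least $a$ each. It suffices to show that $b+(k-1)a\ge L(v)$ for every winning bid $b\le v_i$ of bidder $i$.

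If $v'$ is peaked, Lemma 5 shows that $\theta'=\theta$. Then $H'=\{i\}$, so $b>\theta$ and (6) applies.

If $v'$ is flat, we use $a\ge a'$, the definition of the score, $\sigma_i(v')\ge\ell'$ and Lemma 6, in that order:
$$b+(k-1)a\ \ge\ k\sigma_i(v')+\lambda_i(1-b)\ \ge\ L(v')+\lambda_i(1-b)\ \ge\ L(v).\qquad∎$$

**Step 5. The multipliers.**

Let $q:=k/(k-1)\in(1,2]$. Given $h,x>0$ and an integer $J\ge1$, form tiers $0,\dots,J$. Tier $j<J$ has $\lfloor hq^{-2j}/k\rfloor$ bidders, and tier $J$ has $\lfloor hq^{-2J}\rfloor$. Members of tier $j$ get the multiplier $xq^j$. Any remaining bidders get zero.

**Lemma 7.** *The tiers use at most $h\big(\frac{k}{2k-1}+q^{-2J}\big)$ bidders, and*
$$\Phi\le\frac{x^2h}{k},\qquad\Lambda\ge x(h-kq^J),\qquad\sum_i\lambda_i^2\ge x^2\Big(\frac{Jh}{k}-kq^{2J}\Big).$$

*Proof.* The count follows from $1-q^{-2}=(2k-1)/k^2$.

Since $1/k=1-1/q$, the multipliers in tiers $j,\dots,J$ would sum to exactly $xhq^{-j}$ without rounding. Rounding removes at most one bidder from each tier. As $\sum_{j\le J}q^j\le kq^J$ and $\sum_{j<J}q^{2j}\le kq^{2J}$, the last two inequalities follow.

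Finally, $\lambda\xi(a)$ is at most
$$f(a):=\sum_i\lambda_i\min\{a,(\lambda_i-(k-1)a)^+\}.$$
The kinks of $f$ are at the points $\lambda_i/k$ and $q\lambda_i/k$. So $f$ is affine between consecutive points $a_j=xq^j/k$, $j\in\mathbb Z$. At $a_j$, the minimum equals $a_j$ if $\lambda_i\ge xq^j$, and zero if $\lambda_i\le xq^{j-1}$. Hence $f(a_j)\le a_jxhq^{-j}=x^2h/k$ for every $j\in\mathbb Z$. ∎

Let $J$ be the least integer with $q^{2J}\ge\sqrt n$, so that $q^{2J}<4\sqrt n$. Let $h=n\big/\big(\frac k{2k-1}+n^{-1/2}\big)$. The tiers then use at most $n$ bidders. Define
$$N':=\frac{(h-kq^J)^2}{h/k+6k^2q^{2J}}=(2k-1)n-O(\sqrt n),\qquad N:=\lfloor N'\rfloor-2k.$$
Take $n$ large enough that $N\ge2k$. For any $\mu$, the maximizer $\Lambda$ in (4) satisfies $0<\Lambda\le kN/(N-k)\le2k$. Choose $x$ so that the multipliers sum to this $\Lambda$.

By Lemma 7, $x\le\Lambda/(h-kq^J)$. Hence $\bar\lambda\le xq^J=O(n^{-3/4})$ uniformly in $\mu$, and Proposition 3 applies for all large $n$. Moreover,
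$$\Phi+6k^2\bar\lambda^2\le x^2\Big(\frac hk+6k^2q^{2J}\Big)\le\frac{\Lambda^2}{N'}\le\frac{\Lambda^2}{N+\Lambda}.$$
By Proposition 3 and (4), the finalist auction guarantees at least $U_k(N,\mu)$. This proves Theorem 1. ∎

## 5 Parametric solutions

The tiers in Step 5 do not depend on the mean, which affects only the scale $x$. For two units, about $3/4$ of the bidders get the multiplier $x$, about $3/16$ get $2x$, about $3/64$ get $4x$, and so on. Higher tiers have lower scores for the same bid.

The profiles $\xi(a)$ explain why this helps. With one unit, Nature takes $a$ large and holds every bidder at her reserve price simultaneously. With several units, a large $a$ lets the seller collect $(k-1)a$ from other winners. Nature must then drop every bidder with $\lambda_i\le(k-1)a$ to zero. A small $a$, on the other hand, limits the damage she can do with large multipliers. The tiers ensure that no single $a$ works well against all bidders.

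**Corollary 1.** *Fix $k\ge2$, and let the bidders have a common mean $\mu$.*

1. *For fixed $\mu$ and $n\to\infty$,*
$$D_k(n,\mu)=k\mu-\frac{k^2(1-\mu)}{(2k-1)n}+O(n^{-3/2}).$$
2. *If $\mu\le1/(2n)$, then $U_k(n,\mu)=D_1(n,\mu)$, whereas*
$$D_k(n,\mu)=\big(2k-1-O(n^{-1/2})\big)D_1(n,\mu).$$
3. *For all $n$ above a threshold that depends only on $k$, and all $\mu$, we have $D_k(n,\mu)>kD_1(n,\mu)$.*
4. *A mechanism whose revenue is a symmetric function of the bids guarantees at most $kD_1(n,\mu)$.*

*Proof.* Parts 1 and 2 follow from Theorem 1 and (2), using $r^*\le\mu$ for part 2. By (2) and Proposition 1, $kD_1(n,\mu)=U_k(kn,\mu)$. Since $2k-1>k$, this gives part 3.

For part 4, average the subgradient in the proof of Lemma 1 over all permutations. This makes every multiplier equal to $\Lambda/n$. If $\Lambda\le0$, the guarantee is zero. Otherwise, $a=\Lambda/(kn+\Lambda)$ gives $\xi_i(a)=a$ for all $i$, so $\Phi\ge\Lambda^2/(kn+\Lambda)$. Now apply Proposition 2 and (4). ∎

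Part 2 says that with small means the extra units are worthless in every non-bossy mechanism, although each can add almost twice the guarantee of the first unit. Part 3 depends on determinism. A seller who could randomize would obtain a share $1/k$ of the $k$-unit revenue from a single unit, by serving and charging each winner with probability $1/k$.

## 6 Extensions

### 6.1 Different means

We now prove Theorem 2. Since $S_k\ge S_1=D_1$, it suffices to bound $D_k/D_1$ from above and $\sup_mD_k/S_k$ from below.

**Upper bound.** Set
$$\rho:=\frac{1+\ln(4k\sqrt n)}{\ln q}+8k^2 .$$
Let $(\lambda,c)$, with $\lambda\ne0$, be attainable with $k$ units. We show that $(\lambda/\rho,c/\rho)$ is attainable with one unit. Lemma 1 then gives $D_k(m)\le\rho D_1(m)$ for every $m$.

We have $c\ge\Lambda-k\ge\Lambda-\rho$. By Lemma 2, it remains to show that
$$\sum_i\frac{\lambda_i^2}{\rho+\lambda_i}\le c.\tag{7}$$

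**Case 1. $\Lambda\ge2k$.** As $\rho\ge2k$ too, the left side of (7) is at most $\Lambda-\rho\Lambda/(\rho+\Lambda)\le\Lambda-k\le c$.

**Case 2. $\Lambda<2k$.** By Proposition 2, it is enough to show that $\sum_i\lambda_i^2\le\rho\Phi$. For $t>0$, the choice $a=t/(k+t)$ gives $\xi_i(a)=a$ whenever $\lambda_i\ge t$. Thus
$$\sum_{i:\lambda_i\ge t}\lambda_i\le\Phi\,\frac{k+t}{t}.\tag{8}$$
It follows that
$$\sum_i\lambda_i^2-\Psi\le\sum_i\lambda_i^3=\int_0^{2k}2t\sum_{i:\lambda_i\ge t}\lambda_i\,dt\le8k^2\Phi.\tag{9}$$

To bound $\Psi$, integrate the two linear pieces of $\xi_i$:
$$\int_0^\infty\xi_i(a)\frac{da}a=\frac{\lambda_i}{1+\lambda_i}\ln\frac{k+\lambda_i}{k-1}\ge\frac{\lambda_i}{1+\lambda_i}\ln q.$$
Now $\lambda\xi(a)\le\min\{\Lambda a,\Phi\}$, and $\xi(a)=0$ for $a\ge\bar\lambda$. Also $\Phi\le\Lambda\bar\lambda$, because $\xi_i\le\lambda_i$. Hence
$$\Psi\ln q\le\int_0^{\bar\lambda}\min\{\Lambda a,\Phi\}\frac{da}a=\Phi\Big(1+\ln\frac{\Lambda\bar\lambda}\Phi\Big).$$
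Lemma 3 gives $\Phi\ge\Lambda^2/(4kn)$, and (8) at $t=\bar\lambda$ gives $\Phi\ge\bar\lambda^2/(3k)$. Multiplying these, $\Lambda\bar\lambda/\Phi\le4k\sqrt n$. Together with (9), this yields $\sum_i\lambda_i^2\le\rho\Phi$.

**Lower bound.** Let $n$ be large. Use the tiers of Lemma 7 with $h=n/2$, and let $J$ be the largest integer with $q^{2J}\le n/\ln n$. They use at most $n$ bidders. Put
$$Q=\sum_i\lambda_i^2,\qquad c=x^2\Big(\frac hk+6k^2q^{2J}\Big).$$
The ratio $Q/c$ does not depend on $x$. For small $x$, Proposition 3 shows that $(\lambda,c)$ is attainable.

Let $m_i=2c\lambda_i/Q$ if $\lambda_i>0$, and $m_i=x^2$ otherwise. Then $D_k(m)\ge\lambda m-c=c$. On the other hand, dropping the constraint $\sum_i r_i\le k$ from (1) gives
$$S_k(m)\le\sum_i\big(1-\sqrt{1-m_i}\big)^2=(1+o(1))\frac{c^2}Q\qquad\text{as }x\to0.$$
Therefore
$$\sup_m\frac{D_k(m)}{S_k(m)}\ge\frac Qc\ge\frac{Jh/k-kq^{2J}}{h/k+6k^2q^{2J}}=J-O(1)=\frac{\ln n-\ln\ln n}{2\ln q}-O(1).$$
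This proves Theorem 2. ∎

### 6.2 Few bidders

The introductory example shows that two bidders can be enough for a gain. The next result shows that a gain is not always available, so the lower bound in Theorem 1 does need $n$ to be large.

**Proposition 4.** *If $n=k+1$ and the common mean satisfies $1-\mu\le1/(4kn^2)$, then $D_k(n,\mu)=U_k(n,\mu)$.*

The proof is in the Appendix. It adapts an argument based on Young's inequality that Chen, Elkind, Gravin and Petrov (2010) used for frugal procurement auctions.

## 7 Conclusion

With known means, linear score auctions are optimal among non-bossy deterministic mechanisms for any supply. With one unit they are optimal among all deterministic mechanisms. With more units, the seller can use one sale to insure another. For fixed supply and many identical bidders, this is worth a factor of $2k-1$ in the number of bidders. For different bidders, it can be worth a logarithmic factor in revenue.

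Two questions remain open.

- **The exact optimum.** The finalist auction is optimal only up to the $O(\sqrt n)$ term in Theorem 1. Propositions 2 and 3 determine the best intercept $c$ to within $6k^2\bar\lambda^2$ when $n\ge 2k$ and $\bar\lambda\le1/(2k)$. We do not know its exact value.
- **Large supply.** The upper bound in Theorem 1 holds for every $k$, but we match it only for fixed $k$. Markets in which a fixed share of the bidders can be served need a different analysis.

## Appendix: missing proofs

**Proof of Proposition 1.** By Lemmas 1 and 2,
$$S_k(m)=\sup_{\lambda\ge0}\big[\lambda m-\max\{\Psi(\lambda),\Lambda-k\}\big].$$
Let $r_i=\lambda_i/(1+\lambda_i)$. Then $\Psi\ge\Lambda-k$ exactly when $\sum_ir_i\le k$. If $\sum_ir_i>k$, the objective equals $k-\sum_i\lambda_i(1-m_i)$, and it rises when $\lambda$ is scaled down until $\sum_ir_i=k$.

We may thus assume $\sum_ir_i\le k$. The objective then equals $\sum_ir_i(m_i-r_i)/(1-r_i)$, and any $r_i>m_i$ can be lowered to $m_i$ without loss. This proves (1), and Lemma 2 shows that $LSA(r)$ attains it.

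For $k=1$ we have $\Phi=\Psi$. By Proposition 2 and Lemma 2, every attainable pair is then attained by a linear score auction. Hence $D_1=S_1$. ∎

**Proof of Proposition 4.** Let $\varepsilon=1-\mu$. Taking $\Lambda=kn$ in (4) gives $U_k(n,\mu)\ge k-kn\varepsilon$. Suppose some attainable pair does strictly better than $k-kn\varepsilon$. With $\gamma:=c-\Lambda+k\ge0$, this means
$$\Lambda\varepsilon+\gamma<kn\varepsilon.\tag{10}$$
In particular, $\Lambda<kn$ and $\gamma<1/4$.

In terms of the shortfalls $u_i=1-v_i$, inequality (3) reads $k-T\le\lambda u+\gamma$. Let $t_0=1/(2kn)$. For $u\in[0,t_0]^n$ the right side is below 1. So all $k$ units are sold, and exactly one bidder loses.

For $i\ne j$, let $\tau_{ij}(t)$ be one minus the price facing $i$ when $j$ bids $1-t$ and the others bid 1. Set it to zero if $i$ has no winning bid. The profile at which only $j$ has a shortfall gives
$$\sum_{i\ne j}\tau_{ij}(t)\le\lambda_jt+\gamma\qquad\text{for }t\in[0,t_0].\tag{11}$$
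Now give $i$ and $j$ shortfalls $s,t\in[0,t_0]$, and let the others bid 1. At least one of the two wins, so $s\le\tau_{ij}(t)$ or $t\le\tau_{ji}(s)$. Comparing areas,
$$\int_0^{t_0}\big(\tau_{ij}(t)+\tau_{ji}(t)\big)\,dt\ge t_0^2.$$
Sum this over the $kn/2$ pairs and use (11) to get $kn\,t_0^2/2\le\Lambda t_0^2/2+n\gamma t_0$. That is, $\Lambda\ge kn-4kn^2\gamma$. Then
$$\Lambda\varepsilon+\gamma\ge kn\varepsilon+\gamma(1-4kn^2\varepsilon)\ge kn\varepsilon,$$
which contradicts (10). ∎
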